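\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Emat}{\mathcal{E}_{\mathrm{mat}}}
\newcommand{\Elog}{\mathcal{E}_{\mathrm{log}}}

\title{Unseen Specialists: Forecasting the Growth of a\\ Reuse-First Library from a Pilot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reuse-first library trains a specialist for a new task only if no saved specialist passes validation on it. Its operator must budget for future training, yet every training decision changes which later tasks are trained. We ask how far ahead a pilot of $n$ independent tasks can forecast this demand. When transfer is an equivalence relation, this is the classical unseen-species problem. We show that the equivalence structure is unnecessary. For every transfer kernel, the expected training rate is completely monotone in time. For all symmetric kernels, and for mildly asymmetric ones, the pilot's transfer matrix predicts the number of trainings among $Rn$ tasks with minimax normalized error $n^{-\min\{1/2,\,1/R\}+o(1)}$, which is the optimal exponent for species. The training log alone reaches every horizon of $o(n\log n)$ tasks, and no method reaches further. We also determine the price of one-way transfer. If a specialist may cover $\kappa$ pilot tasks without being covered in return, the minimax error at a fixed $R\ge2$ is polynomially small exactly when $\kappa$ is at most polylogarithmic, and it vanishes exactly when $\kappa=n^{o(1)}$.
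\end{abstract}

\section{Introduction}

Adapting a pretrained policy to each new task is expensive, and a saved adaptation often serves other tasks as well. CARVE \citep{carve} builds a deployment rule on this observation. It examines its saved specialists on each new task, and trains another from a frozen base if they all fail. In its chip-placement study, this rule needed three training sessions for eight circuits. An operator who has run such a pilot will want to know how many sessions a much larger workload needs. The analysis of CARVE bounds the evidence required for each reuse decision and does not address this count.

One special case is well understood. Suppose that tasks fall into classes and each specialist serves exactly its own class. The number of trainings is then the number of distinct classes, and forecasting it is the unseen-species problem of \citet{gt}. \citet{osw} showed that $n$ observations predict up to a horizon of order $n\log n$, and \citet{pw} found the optimal error exponent. Their arguments write the target as a sum of independent contributions, one for each species.

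Transfer between tasks has no such decomposition. The sets of tasks served by different specialists overlap, validation is noisy, and transfer can run in one direction only. For example, \citet{carve} record an \texttt{ibm07} specialist that passes on \texttt{bigblue1}, and a \texttt{bigblue1} specialist that is worse than the base on \texttt{ibm07}. Reuse also creates feedback. A covered task contributes no specialist, so a task that it would have covered may be trained, and that specialist changes further decisions. Even with symmetric transfer, the first arrival can decide whether the library ends with one specialist or with order $n$ of them.

We show that the species guarantees survive this feedback, provided that one-way transfer is limited. The frozen base makes the question well posed, because the specialist that a task would produce does not depend on the tasks before it. The paper makes three contributions.
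\begin{itemize}
\item \textbf{A shape constraint on every training curve.} For any transfer kernel and any starting library, the expected training rate is a mixture of decaying exponentials. This gives a Good--Toulmin series for an arbitrary directed graph.
\item \textbf{The optimal forecasting exponent and horizon.} Symmetric transfer has the same minimax exponent and the same order of horizon as species sampling. No transitivity, degree bound, or geometric assumption is needed.
\item \textbf{The limits set by one-way transfer.} At each fixed horizon ratio $R\ge2$, we determine the logarithm of the minimax error up to constants for every level of asymmetry.
\end{itemize}

\section{Forecasting continual adaptation}

\subsection{Retained models and recorded evidence}\label{sec:model}

Each task has a type in a standard Borel space $\cX$. The type may include the circuit, its validation cases, and its training seed. Tasks arrive as a Poisson process on $\cX\times(0,\infty)$ with intensity $\Lambda(dx)\,dt$, where $\Lambda(\cX)\le n$ and $n\ge3$. The pilot occupies the interval $(0,1]$. Return visits to a family cause no training in CARVE, so we count first visits only.

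A transfer kernel is a measurable function $W:\cX^2\to[0,1]$. Given the types $x_i$, we draw independent variables $A_{ij}\sim\mathrm{Bernoulli}(W(x_i,x_j))$ for all ordered pairs of distinct tasks. The event $A_{ij}=1$, written $i\to j$, means that the specialist of task $i$ would pass validation on task $j$. Task $j$ is \emph{covered} if $i\to j$ for some earlier trained task $i$, and it is \emph{trained} otherwise. Let $N(t)$ count the tasks trained by time $t$. We want to predict the realized value of $N(R)$ for $R>1$, without knowing $\Lambda$ or $W$.

For $1\le\kappa\le n$, let $\cP(n,\kappa)$ contain all models that satisfy
\begin{equation}\label{eq:recip}
\int\bigl(W(y,x)-\kappa W(x,y)\bigr)_+\,\Lambda(dx)\le\kappa
\qquad\text{for every }y\in\cX .
\end{equation}
Pass probabilities in the two directions may thus differ by a factor $\kappa$, and each specialist may cover $\kappa$ further pilot tasks in expectation. Every symmetric kernel lies in $\cP(n,1)$. This includes every undirected graph and the relation of being within a fixed distance in any metric space. Every kernel lies in $\cP(n,n)$.

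We consider two kinds of evidence, corresponding to the two placement schedules of \citet{carve}. A reuse-first pilot produces the \emph{training log} $(N(t))_{t\le1}$. A pilot that trains on every task and examines every specialist on every task produces the \emph{transfer matrix} $(A_{ij})$, along with the arrival times. Neither reveals the types. Write $\|Z\|_2=(\E|Z|^2)^{1/2}$ and define
\[
\Emat(n,\kappa,R)=\inf_{\widehat N}\ \sup_{\cP(n,\kappa)}\ \frac{\|\widehat N-N(R)\|_2}{nR},
\]
where $\widehat N$ uses the transfer matrix. Define $\Elog$ in the same way for the training log. The matrix determines the log, so $\Emat\le\Elog$.

The species model has a countable $\cX$, total rate $n$, and $W(x,y)=\mathbf 1\{x=y\}$. We use two known results about predicting $N(R)-N(1)$ from the pilot sample in that model. Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.
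\begin{itemize}
\item[(S1)] For fixed $R>1$, the minimax root-mean-square error is $n^{1-\min\{1/2,\,1/R\}}$ up to a power of $\log n$ \citep[Section~3.2]{pw}.
\item[(S2)] For $R\ge C$, it is at least $c\,n(R-1)\,n^{-C/(R-1)}$ \citep[Theorem~2]{osw}.
\end{itemize}
Both give lower bounds on $\Emat$. The species model lies in $\cP(n,1)$, its matrix is a function of the sample, and its arrival times carry no further information.

Finally, let $\cF_t$ be generated by the types, arrival times, and entries $A_{ij}$ of the tasks that have arrived by time $t$. Define
\[
u_t(x)=\prod_{i\text{ trained by time }t}\bigl(1-W(x_i,x)\bigr),
\qquad
V_t=\frac1n\int u_t\,d\Lambda\in[0,1].
\]
A new task of type $x$ is uncovered with probability $u_t(x)$, so $nV_t$ is the training rate. Let $\cC$ be the set of functions $s\mapsto\int_{[0,\infty)}e^{-sy}\,\nu(dy)$, where $\nu$ is a positive measure of mass at most one. These functions are analytic and have modulus at most one on $\operatorname{Re}s>0$.

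\subsection{Fitting and extending a training curve}

The unconditional mean of $N(R)$ can be a poor forecast. Suppose that half of the tasks have a hub type, which covers and is covered by every task, and that no other transfer occurs. If a hub arrives first, the library stops at one specialist. Otherwise no hub is ever trained, and $N(R)\approx nR/2$. We therefore condition on the library at an early time $a\in(0,1/2]$ and estimate
\[
p(s)=\E[V_{a+s}\mid\cF_a].
\]

\begin{proposition}[Shape of the training rate]\label{prop:cm}
Fix any kernel $W$, a time $a\ge0$, an integer $q\ge1$, and types $x_1,\dots,x_q$. The functions
\[
s\mapsto\E\Bigl[\prod_{i=1}^q u_{a+s}(x_i)\Bigm|\cF_a\Bigr]
\qquad\text{and}\qquad
s\mapsto\E[V_{a+s}^q\mid\cF_a]
\]
belong to $\cC$.
\end{proposition}

\noindent Proof sketch.
A list of uncovered tasks loses a member only when another uncovered task arrives and covers it. The derivative of its survival probability is therefore minus a positive combination of survival probabilities of longer lists. Successive derivatives alternate in sign, and Bernstein's theorem applies. The details are in Appendix~\ref{app:cm}.

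\medskip\noindent\textbf{Replay.}
For a finite directed graph $G$ and a vertex $x$, give the other vertices independent uniform labels in $[0,1]$. Run the reuse-first rule, in label order, on those with label at most $z$. Let $f_{G,x}(z)$ be the probability that no trained vertex points to $x$. This is a polynomial in $z$, so it can be evaluated at complex arguments. Now let $G$ be the graph on the tasks that arrive in $(a,1]$ and are not covered by the library at time $a$. The matrix determines $G$, and hence
\begin{equation}\label{eq:series}
\widetilde g(z)=\frac1{(1-a)n}\sum_{x\in G}f_{G,x}(z).
\end{equation}
In the species model, the sum equals $\sum_j j\Phi_j(1-z)^{j-1}$, where $\Phi_j$ counts the species seen $j$ times in $G$. This is the derivative of the Good--Toulmin series.

\medskip\noindent\textbf{Fit and extend.}
Choose $\widehat g\in\cC$ nearly closest to $\widetilde g$ in the uniform norm on a disc $|1-z|\le\rho<1$, and report
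\begin{equation}\label{eq:forecast}
\widehat N=N(1)+n\int_1^R\widehat g\Bigl(\frac{t-a}{1-a}\Bigr)\,dt .
\end{equation}
This forecast does not use $\kappa$.

\begin{theorem}[Optimal forecasting exponent]\label{thm:rate}
Fix $R>1$ and let $\kappa=(\log n)^{o(1)}$. As $n\to\infty$,
\[
\Emat(n,\kappa,R)=n^{-\min\{1/2,\,1/R\}+o(1)}.
\]
The forecast \eqref{eq:forecast} comes arbitrarily close to this exponent when $a$ and $1-\rho$ are small constants.
\end{theorem}

\noindent Proof sketch.
Proposition~\ref{prop:cm} gives $|f_{G,x}|\le1$ on the disc $|1-z|\le1$ for every graph. The difficulty is the dependence between the terms of \eqref{eq:series}. The key step shows that reuse itself limits this dependence. If there are many paths of uncovered tasks, those tasks are being covered at a high rate. This yields a differential inequality, by which neighborhoods of radius $r$ in $G$ have size $O(\kappa/a)^r$ in mean square, whatever the original degrees were. Influence over distance $r$ decays factorially, so $r=O(\log n/\log\log n)$ suffices, and the relevant neighborhoods have size $n^{o(1)}$. Hence $\widetilde g$ has error $n^{-1/2+o(1)}$ inside the disc, and the three-circles theorem gives the exponent. The lower bound is (S1). Appendices~\ref{app:paths}--\ref{app:rate} contain the proof.

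\section{One-way transfer and the forecasting horizon}

The next result covers every $\kappa$ and lets $R$ grow with $n$. Define
\[
d=2+\frac{\log n}{\log(2\kappa)},\qquad h(n,\kappa)=\min\{\log n,\ d\log d\}.
\]
Roughly, $d$ is the number of one-way steps that a single task needs in order to affect a constant fraction of the workload.

\begin{theorem}[Price of one-way transfer]\label{thm:asym}
For all $n\ge3$, $1\le\kappa\le n$, and $R\ge2$,
\[
c\,e^{-C\,h(n,\kappa)}\ \le\ \Emat(n,\kappa,R)\ \le\ \Elog(n,\kappa,R)\ \le\ C\,e^{-c\,h(n,\kappa)/R}.
\]
The lower bound holds even if $\Lambda$, $W$, and the types of the pilot tasks are known.
\end{theorem}

\noindent Proof sketch.
During the second half of the pilot, the training rate stays within $Ce^{-ch}$ of its conditional mean. Proposition~\ref{prop:cm} lets us extrapolate that mean. With $q=2$, it also shows that the conditional variance is a bounded analytic function of time, so concentration during the pilot extends far beyond the pilot. For the lower bound, we arrange types in a tree of depth about $d$ in which each type covers its children. The arrival time of an unseen root then changes a fraction $e^{-O(d\log d)}$ of all decisions. Both arguments are in Appendix~\ref{app:asym}.

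\begin{corollary}\label{cor}
Let $1\le\kappa_n\le n$, and let $\mathcal E$ denote either $\Emat$ or $\Elog$.
\begin{enumerate}
\item[(a)] For fixed $R\ge2$, $\mathcal E(n,\kappa_n,R)\to0$ if and only if $\kappa_n=n^{o(1)}$.
\item[(b)] For fixed $R\ge2$, $\mathcal E(n,\kappa_n,R)\le n^{-\Omega(1)}$ if and only if $\kappa_n\le(\log n)^{O(1)}$.
\item[(c)] If $\kappa_n\le(\log n)^{O(1)}$ and $R_n\ge2$, then $\mathcal E(n,\kappa_n,R_n)\to0$ if and only if $R_n=o(\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $h\to\infty$ exactly when $\log\kappa_n=o(\log n)$, and $h=\Omega(\log n)$ exactly when $\log\kappa_n=O(\log\log n)$. Theorem~\ref{thm:asym} gives (a), (b), and sufficiency in (c). If $R_n\ge\varepsilon\log n$ along a subsequence, (S2) bounds the error away from zero along it.
\end{proof}

Part (c) needs no additional training or validation. An operator who records only the times of training sessions obtains the same order of horizon as one who measures the entire transfer matrix.

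\section{Related Works}

The closest results are those of \citet{osw} and \citet{pw}, which concern equivalence relations. We use their lower bounds unchanged and prove matching upper bounds for a much larger class. The use of complex analysis to obtain the species exponent is due to \citet{pw}. \citet{bg} found the arcsine exponent for extrapolating completely monotone functions, and our inequality~\eqref{eq:slit} is an elementary form of their upper bound. Among extensions of species sampling, \citet{eriksson} treats observations that are sets of species, while \citet{maurer} and \citet{yiyou} study Good--Turing questions for neighborhoods of the observed points. In those models, whether an observation contributes coverage does not depend on an earlier reuse decision. \citet{kw} estimate the number of connected components from a sampled subgraph, which is a different extension of the species count.

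For deterministic symmetric transfer, the library is a random greedy independent set, also known as random sequential adsorption. The hierarchy of equations behind Proposition~\ref{prop:cm} is standard in that subject \citep{evans,ps}. We use its sign pattern to obtain complete monotonicity and a bounded estimator. Bounding influence by increasing paths is also standard \citep{no}. Strong average bounds on dependence are known for undirected graphs \citep{yyi,chk}, and their proofs use the symmetry of the edges. We need directed edges and complex arguments, which the moment bound of Lemma~\ref{lem:paths} lets us handle. Its convexity step follows the entropy method for counting walks, as in \citet{ahl}. Asymmetric transfer has also been measured in instruction tuning \citep{sr}.

\section{Conclusion}

Under symmetric or mildly asymmetric transfer, the growth of a reuse-first library can be forecast with the same error exponent and the same order of horizon as the discovery of species. Overlap, validation noise, and feedback change neither. One-way transfer at a polynomial scale prevents consistent forecasting even for a workload twice as large as the pilot.

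The results assume independent arrivals and a fixed validation rule for each pair of tasks. A multiplicity correction that changes with the library is outside the model. The guarantees are intended for large pilots, and we make no claim about the running time of the estimators. The exact horizon for $\kappa$ between $(\log n)^{O(1)}$ and $n^{o(1)}$ remains open.

\appendix
\section{Proofs and forecasting procedures}

We use the Mecke formula and the Poisson Poincar\'e inequality \citep{lp}, the Efron--Stein inequality, and the two-constants, three-circles, and three-lines theorems \citep{ransford}.

The process $u_t$ is Markov. It jumps from $u$ to $u\,(1-W(z,\cdot))$ at rate $u(z)\Lambda(dz)$, and its total jump rate is at most $n$. Every bounded measurable functional $\Psi$ therefore satisfies $\frac{d}{dt}\E\Psi(u_t)=\E\cL\Psi(u_t)$, where
\[
\cL\Psi(u)=\int\bigl[\Psi\bigl(u(1-W(z,\cdot))\bigr)-\Psi(u)\bigr]u(z)\,\Lambda(dz).
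\]
The process $N(t)-n\int_0^tV_s\,ds$ is a martingale. Its increment over an interval of length $\ell$ has second moment at most $n\ell$.

\subsection{Proof of Proposition~\ref{prop:cm}}\label{app:cm}

\paragraph{Differentiate a survival probability.}
For a list $B=(x_1,\dots,x_q)$, with repetitions allowed, put
\[
u(B)=\prod_i u(x_i),\qquad \beta(z,B)=1-\prod_i\bigl(1-W(z,x_i)\bigr)\in[0,1].
\]
Then
\begin{equation}\label{eq:gen}
\cL[u(B)]=-u(B)\int\beta(z,B)\,u(z)\,\Lambda(dz).
\end{equation}
Hence $p_B(s)=\E[u_{a+s}(B)\mid\cF_a]$ satisfies
\[
p_B'(s)=-\int\beta(z,B)\,p_{(B,z)}(s)\,\Lambda(dz).
\]
Induction on $j$, for all lists at once, gives $0\le(-1)^jp_B^{(j)}\le n^j$. The upper bound justifies each differentiation under the integral. By Bernstein's theorem, $p_B$ is the Laplace transform of a positive measure, whose mass is $p_B(0)\le1$. Integrating $B$ against $(\Lambda/n)^{\otimes q}$ preserves the derivative bounds and proves the claim for $V^q$. \qed

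\paragraph{Bound the replay polynomials.}
Given a finite directed graph $G$ and a vertex $x$, take the vertices as types. Give $x$ rate zero and every other vertex rate one. Let $W$ be the adjacency matrix with ones on the diagonal. Only the first arrival of a type can be trained, and these arrival times are independent exponential variables. Thus $\E u_s(x)=f_{G,x}(1-e^{-s})$ for $s\ge0$. The left side belongs to $\cC$, and the identity extends analytically to $\operatorname{Re}s>0$. There $e^{-s}$ takes every value in the punctured unit disc. By continuity,
\begin{equation}\label{eq:disc}
|f_{G,x}(z)|\le1\qquad\text{whenever }|1-z|\le1 .
\end{equation}

\subsection{Paths among uncovered tasks}\label{app:paths}

Call a directed path \emph{chordless} if no vertex points to a vertex two or more steps later on the path. Backward edges are allowed. For $i\ge1$, define
\[
K_i^-(x_0,\dots,x_{i-1};z)=W(z,x_{i-1})\prod_{j<i-1}\bigl(1-W(z,x_j)\bigr),
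\]
and define $K_i^+$ by exchanging the two arguments of $W$. For $k\ge0$, put
\[
X_k^\pm(u,x_0)=\int\prod_{i=1}^k K_i^\pm(x_0,\dots,x_{i-1};x_i)\,u(x_i)\,\Lambda(dx_i),
\]
with $X_0^\pm=1$. The product of the factors $K_i^-$ is the probability that distinct tasks of these types form a chordless path $x_k\to\dots\to x_0$. The factors $K_i^+$ do the same for $x_0\to\dots\to x_k$.

\begin{lemma}[Reuse leaves few paths]\label{lem:paths}
Put $\kappa_-=1$ and $\kappa_+=\kappa$. For every model in $\cP(n,\kappa)$, every $x_0$, every $k\ge0$, and $0<a\le1$,
\[
\E\bigl[u_a(x_0)\,X_k^\pm(u_a,x_0)^3\bigr]\le(4\kappa_\pm/a)^{3k}.
\]
\end{lemma}

The case $k=0$ is immediate. Fix $k\ge1$, a sign, and a state $u$, and write $X=X_k^\pm(u,x_0)$. For $B=(x_0,\dots,x_k)$, let
\[
\lambda_i=\int K_i^\pm(x_0,\dots,x_{i-1};z)\,u(z)\,\Lambda(dz),
\qquad
H=\int\beta(z,B)\,u(z)\,\Lambda(dz).
\]
Here $\lambda_i$ measures the choices for step $i$, and $H$ is the rate at which some task on the path becomes covered.

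\paragraph{Compare branching with coverage.}
We claim that
\begin{equation}\label{eq:branch}
\sum_{i=1}^k\lambda_i\le\kappa_\pm(H+k).
\end{equation}
For the minus sign, telescoping gives $\sum_iK_i^-=1-\prod_{j<k}(1-W(z,x_j))\le\beta(z,B)$, which suffices.

For the plus sign, put $\alpha_j=W(x_j,z)$ and $\alpha_j'=\min\{\alpha_j,\kappa W(z,x_j)\}$. The function $\chi(s)=1-\prod_{j<k}(1-s\alpha_j')$ is concave on $[0,1]$ and vanishes at zero. Hence $\chi(1)\le\kappa\chi(1/\kappa)\le\kappa\beta(z,B)$, and
\[
\sum_iK_i^+=1-\prod_{j<k}(1-\alpha_j)\le\chi(1)+\sum_{j<k}(\alpha_j-\alpha_j')
\le\kappa\beta(z,B)+\sum_{j<k}\bigl(W(x_j,z)-\kappa W(z,x_j)\bigr)_+ .
\]
Integrating against $u(z)\Lambda(dz)$ and using \eqref{eq:recip} proves \eqref{eq:branch}.

\paragraph{Relate branching to the number of paths.}
Suppose that $X>0$. Let $Q$ be the probability measure on $(x_1,\dots,x_k)$ obtained by dividing the integrand of $X$ by $X$. All $\lambda_i$ are positive $Q$-almost surely. Integrating $x_k,x_{k-1},\dots,x_1$ in this order gives $\E_Q\prod_i\lambda_i^{-1}\le1/X$. The arithmetic--geometric mean inequality and the convexity of $y\mapsto y^{-1/k}$ yield
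\[
\E_Q\,\frac1k\sum_i\lambda_i\ \ge\ \E_Q\Bigl[\Bigl(\prod_i\lambda_i^{-1}\Bigr)^{-1/k}\Bigr]\ \ge\ X^{1/k}.
\]
Combining this with \eqref{eq:gen} and \eqref{eq:branch}, we obtain
\[
\cL[u(x_0)X]=-u(x_0)X\,\E_QH\le-k\,u(x_0)X\bigl(X^{1/k}/\kappa_\pm-1\bigr).
\]
The outer inequality also holds when $X=0$, since both sides then vanish.

\paragraph{Solve the differential inequality.}
A jump cannot increase $X$, so $\cL[u(x_0)X^3]\le X^2\cL[u(x_0)X]$. Let $\mu(t)=\E[u_t(x_0)X^3]$, with $X$ evaluated at $u_t$. Since $u_t\le1$, H\"older's inequality gives $\E[u_t(x_0)X^{3+1/k}]\ge\mu^{1+1/(3k)}$. Therefore
\[
\mu'\le k\mu-\frac{k}{\kappa_\pm}\,\mu^{1+1/(3k)} .
\]
The function $\mu$ is nonincreasing, and we may assume $\mu(a)>0$. On $[0,a]$, the function $y=\mu^{-1/(3k)}$ satisfies $y'\ge(1/\kappa_\pm-y)/3$. Thus $y(a)\ge(1-e^{-a/3})/\kappa_\pm\ge a/(4\kappa_\pm)$, which proves Lemma~\ref{lem:paths}. \qed

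\subsection{Concentration after an initial period}\label{app:conc}

For $0<a\le1/2$, $L\ge1/2$, $0<\theta\le1$, and an integer $r\ge0$, define
\[
D=\frac{4L}{a},\qquad \eta=\frac{D^{r+1}}{(r+1)!},\qquad
\Delta(L,r,\theta)=6L\Bigl(\eta^{\theta/4}+\frac{(3\kappa D)^r}{\sqrt n}\Bigr).
\]

\begin{lemma}\label{lem:conc}
The following bounds hold for every model in $\cP(n,\kappa)$ and every $r\ge0$.
\begin{enumerate}
\item[(a)] For $t\ge a$, we have $\|V_t-p(t-a)\|_2\le\Delta(t+1-a,r,1)$.
\item[(b)] For each $0<\rho<1$ there is $\theta\in(0,1]$, depending only on $\rho$, such that
\[
\|\widetilde g(z)-p((1-a)z)\|_2\le2\Delta(1-a,r,\theta)\qquad\text{whenever }|1-z|\le\rho.
\]
\end{enumerate}
\end{lemma}

Let $G$ be the graph on the tasks that arrive in $(a,a+L]$ and are not covered by the library at time $a$. Given $\cF_a$, its types form a Poisson process of intensity $Lu_a\Lambda$, and its edges are drawn independently from $W$. Its arrival times are independent and uniform, and they are independent of the types and edges. The deployment during this window is the reuse-first rule on $G$, started from an empty library.

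Let $B_r^-(x)$ contain the vertices that reach $x$ by at most $r$ edges, and let $B_r^+(x)$ contain those reached from $x$ by at most $r$ edges. Let $P_k(x)$ count the chordless paths of $k$ edges that end at $x$. Put $\varepsilon_x=\min\{1,P_{r+1}(x)/(r+1)!\}$.

\paragraph{Count paths and neighborhoods.}
The Mecke formula, H\"older's inequality, and Lemma~\ref{lem:paths} give
\[
\E\sum_xP_k(x)=L^{k+1}\int\E\bigl[u_a(x)X_k^-(u_a,x)\bigr]\Lambda(dx)\le LnD^k .
\]
Since $\E|G|\le Ln$, another application of H\"older's inequality yields
\begin{equation}\label{eq:eps}
\E\sum_x\varepsilon_x^\theta\le Ln\,\eta^\theta .
\end{equation}

Next fix a breadth-first tree directed out of each vertex $v$. For $x,x'\in B_r^+(v)$, the tree paths to $x$ and $x'$ share a segment from $v$ to some $w$ and then follow disjoint branches. The three segments have lengths $j,k,l\in\{0,\dots,r\}$ with $j+k+l\le2r$, and they determine $(v,x,x')$. Each is a shortest path and is therefore chordless. They share only $w$, so their edge and non-edge conditions concern disjoint sets of ordered pairs. The expected number of such triples of segments is at most
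\[
L^{1+j+k+l}\int\E\bigl[u_a(w)\,X_j^-(u_a,w)X_k^+(u_a,w)X_l^+(u_a,w)\bigr]\Lambda(dw)\le Ln(\kappa D)^{2r},
\]
by H\"older's inequality and Lemma~\ref{lem:paths}. There are at most $(r+1)^3\le9^r$ choices of lengths, so
\begin{equation}\label{eq:balls}
\E\sum_v|B_r^+(v)|^2\le Ln(3\kappa D)^{2r}.
\end{equation}

\paragraph{Bound the variance of a local sum.}
Let $\varphi$ be a complex function of a rooted directed graph with arrival times, with $|\varphi|\le1$. Set
\[
F=\sum_{x\in G}\varphi(G,x),\qquad F_r(G)=\sum_{x\in G}\varphi\bigl(G[B_r^-(x)],x\bigr).
\]
Deleting $v$ changes only the terms of $F_r$ with $x\in B_r^+(v)$. Thus
\[
S:=\sum_v|F_r(G)-F_r(G-v)|^2\le4\sum_v|B_r^+(v)|^2 .
\]

Condition on $\cF_a$ and on $M=|G|$, and number the vertices at random. Let block $i$ hold the type and time of vertex $i$, together with the independent uniform variables that decide its edges to and from vertices $j<i$. The blocks are independent, and $G-i$ does not depend on block $i$. The Efron--Stein inequality therefore bounds the conditional variance of $F_r$ by the conditional mean of $S$.

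It remains to account for $M$. Let $\psi(m)=\E[F_r\mid M=m,\cF_a]$. Given $M=m$, the graph $G-i$ has the law of $G$ given $M=m-1$. The Poisson Poincar\'e inequality and Jensen's inequality give
\[
\operatorname{Var}(\psi(M)\mid\cF_a)\le\E\bigl[M|\psi(M)-\psi(M-1)|^2\bigm|\cF_a\bigr]\le\E[S\mid\cF_a].
\]
Adding the two variances and using \eqref{eq:balls} and $L\ge1/2$, we get
\[
\|F_r-\E[F_r\mid\cF_a]\|_2\le\sqrt{8Ln}\,(3\kappa D)^r\le4L\sqrt n\,(3\kappa D)^r .
\]

\paragraph{Pass from the local sum to the full sum.}
Suppose that $Z=|F-F_r|$ satisfies
\begin{equation}\label{eq:trunc}
\E Z\le2\,\E\sum_x\varepsilon_x^\theta .
\end{equation}
We have $Z\le2M$, and $M$ is dominated by a Poisson variable of mean $Ln\ge1$. Hence $\E Z^3\le40(Ln)^3$. By Cauchy--Schwarz and \eqref{eq:eps}, $\|Z\|_2\le(\E Z\,\E Z^3)^{1/4}\le3Ln\,\eta^{\theta/4}$. Condition \eqref{eq:trunc} therefore implies
\begin{equation}\label{eq:general}
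\|F-\E[F\mid\cF_a]\|_2\le n\,\Delta(L,r,\theta).
\end{equation}

\paragraph{Trace a changed decision.}
Run the reuse-first rule on an ordered set $U$ of vertices that omits $x$, and also on $U\cap B_r^-(x)$. Suppose that $x$, placed last, is covered in exactly one run. Then some $y\to x$ is trained in exactly one run. If $y\in B_r^-(x)$, then $y$ is covered in exactly one run, and we can repeat the argument with an earlier vertex. This produces a path from outside $B_r^-(x)$ to $x$ that increases in the order. A shortest such path is chordless and has at least $r+1$ edges. Keep its last $r+1$ edges.

Under independent uniform labels, the $r+1$ vertices preceding $x$ on a given path are in increasing order with probability $1/(r+1)!$. Given the graph, the two runs therefore disagree at $x$ with probability at most $\varepsilon_x$.

\paragraph{Prove part (a).}
Take $L=t+1-a$. Let $\varphi(G,x)$ indicate that $x$ arrives after $t$ and that no vertex of $G$ trained by time $t$ points to $x$. The preceding paragraph gives \eqref{eq:trunc} with $\theta=1$. Moreover, $\E[F\mid\cF_t]=nV_t$. Conditional expectation is a contraction in $L^2$, so \eqref{eq:general} proves (a).

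\paragraph{Prove part (b).}
Take $L=1-a$ and $\varphi(G,x)=f_{G,x}(z)$, which is allowed by \eqref{eq:disc}. The difference $f_{G,x}-f_{G[B_r^-(x)],x}$ has modulus at most $\varepsilon_x$ on $[0,1]$ and at most $2$ on the disc $|1-z|<1$. Let $\omega$ be the harmonic measure of the slit $(0,1]$ in the slit disc, extended by one on the slit. It is positive and continuous on the open disc, so it has a minimum $\theta>0$ on $|1-z|\le\rho$. The two-constants theorem bounds the difference there by $2\varepsilon_x^\theta$, which gives \eqref{eq:trunc}.

For real $z\in[0,1]$, the labels in the definition of $f_{G,x}$ have the same law as rescaled arrival times. The Mecke formula gives
\[
\E\Bigl[\sum_xf_{G,x}(z)\Bigm|\cF_a\Bigr]=L\int\E[u_{a+Lz}(x)\mid\cF_a]\,\Lambda(dx)=Ln\,p(Lz).
\]
The first and last expressions are analytic on the open disc, by \eqref{eq:disc} and Proposition~\ref{prop:cm}, so they agree throughout it. Dividing \eqref{eq:general} by $Ln\ge n/2$ proves (b). \qed

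\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

The lower bound follows from (S1). For the upper bound, fix $a\in(0,1/2]$ and $\rho\in(0,1)$. All $o(1)$ terms below are uniform over $\cP(n,\kappa)$. Put $g(z)=p((1-a)z)$, which belongs to $\cC$.

\paragraph{Estimate the rate on a disc.}
Let $\theta$ be the constant of Lemma~\ref{lem:conc}(b) for the radius $(1+\rho)/2$, and take
\[
r=\Bigl\lceil\frac{4\log n}{\theta\log\log n}\Bigr\rceil .
\]
For $1/2\le L\le R+1$, Stirling's formula gives $\eta^{\theta/4}=n^{-1+o(1)}$. The assumption $\log\kappa=o(\log\log n)$ gives $(3\kappa D)^r=n^{o(1)}$. Both bounds in Lemma~\ref{lem:conc} are therefore $n^{-1/2+o(1)}$. Cauchy's integral formula on the circle of radius $(1+\rho)/2$ and Minkowski's inequality show that
\[
\delta=\sup_{|1-z|\le\rho}|\widetilde g(z)-g(z)|
\qquad\text{satisfies}\qquad \|\delta\|_2\le n^{-1/2+o(1)} .
\]
Choose $\widehat g\in\cC$ whose distance from $\widetilde g$ on this disc is within $1/n$ of the infimum. The choice can be made measurably, because finite mixtures with rational atoms and weights form a countable dense subset of $\cC$. Since $g\in\cC$, we have $|\widehat g-g|\le2\delta+1/n$ on the disc. Put $\delta_1=\min\{1,2\delta+1/n\}$.

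\paragraph{Extend the estimate along the real axis.}
Let $c_\rho=\sqrt{1-\rho^2}$ and $\zeta(z)=(z-c_\rho)/(z+c_\rho)$. This map sends the right half-plane onto the unit disc. Since $\zeta(1-\rho)=-\zeta(1+\rho)$, it sends $|1-z|\le\rho$ onto $|\zeta|\le\zeta(1+\rho)$. We have $|\widehat g-g|\le2$ on the half-plane. For real $z\ge1$, the three-circles theorem gives
\[
|\widehat g(z)-g(z)|\le2\delta_1^{\gamma_\rho(z)},
\qquad
\gamma_\rho(z)=\min\Bigl\{1,\frac{\log\zeta(z)}{\log\zeta(1+\rho)}\Bigr\}.
\]
The function $\gamma_\rho$ is nonincreasing, and $\gamma_\rho(z)\to\min\{1,2/z\}$ as $\rho\to1$.

\paragraph{Add the errors.}
Put $z_R=(R-a)/(1-a)$. The error of \eqref{eq:forecast} consists of the martingale increment of $N$, the deviation of $V$ from $p$, and the extrapolation error. Minkowski's and Jensen's inequalities give
\[
\|\widehat N-N(R)\|_2
\le\sqrt{nR}+n\int_1^R\|V_t-p(t-a)\|_2\,dt+2nR\,\|\delta_1\|_2^{\gamma_\rho(z_R)}
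\le n^{1-\gamma_\rho(z_R)/2+o(1)} .
\]
As $\rho\to1$ and $a\to0$, the exponent $\gamma_\rho(z_R)/2$ tends to $\min\{1/2,1/R\}$. \qed

\subsection{Proof of Theorem~\ref{thm:asym}}\label{app:asym}

Write $h=h(n,\kappa)$. We first prove the upper bound, with $a=1/2$.

\paragraph{Record an extrapolation inequality.}
Let $\psi$ be analytic on $\operatorname{Re}s>0$, with $|\psi|\le2$ there and $|\psi|\le\varepsilon$ on $(0,1/2]$. Then
\begin{equation}\label{eq:slit}
|\psi(s)|\le2\varepsilon^{1/(\pi R)}\qquad\text{for }0<s\le R .
\end{equation}
Only the case $\varepsilon<1$ and $s>1/2$ needs proof. The function $\xi\mapsto\psi(1/(2\cosh\xi))$ is analytic and bounded by $2$ on $0\le\operatorname{Im}\xi<\pi/2$, and it is bounded by $\varepsilon$ on the real line. The three-lines theorem at $\xi=i\arccos(1/(2s))$ gives the exponent $\frac2\pi\arcsin\frac1{2s}\ge\frac1{\pi R}$.

\paragraph{Control the rate during the pilot.}
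Apply Lemma~\ref{lem:conc}(a) with $r=\lfloor\log n/(4\log(36\kappa))\rfloor$. For $1/2\le t\le1$, we have $L\le3/2$ and $D\le12$. Hence
\[
\|V_t-p(t-\tfrac12)\|_2\le\delta_0:=9\Bigl[\Bigl(\frac{12^{r+1}}{(r+1)!}\Bigr)^{1/4}+n^{-1/4}\Bigr].
\]
Since $r+1\ge d/23$, Stirling's formula gives $\delta_0\le Ce^{-ch}$.

\paragraph{Extend concentration beyond the pilot.}
For real $s>0$, define
\[
v(s)=\|V_{1/2+s}-p(s)\|_2^2=\E\bigl[\E[V_{1/2+s}^2\mid\cF_{1/2}]-p(s)^2\bigr].
\]
By Proposition~\ref{prop:cm} with $q=1$ and $q=2$, the last expression extends analytically to the right half-plane with modulus at most $2$. It is at most $\delta_0^2$ on $(0,1/2]$. Inequality \eqref{eq:slit} gives $\sqrt{v(s)}\le\sqrt2\,\delta_0^{1/(\pi R)}$ for $s\le R$. Writing $Ig(s)=\int_0^sg$, we conclude that
\begin{equation}\label{eq:future}
\bigl\|N(R)-N(\tfrac12)-n\,Ip(R-\tfrac12)\bigr\|_2\le\sqrt{nR}+\sqrt2\,nR\,\delta_0^{1/(\pi R)} .
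\end{equation}

\paragraph{Fit the training log.}
The log reveals $Y(s)=(N(\frac12+s)-N(\frac12))/n$ for $0\le s\le1/2$. Let $\delta=\sup_{[0,1/2]}|Y-Ip|$. Doob's inequality gives $\|\delta\|_2\le\sqrt{2/n}+\delta_0/2\le\delta_0$. Choose $\widehat p\in\cC$ to minimize $\sup_{[0,1/2]}|Y-I\widehat p|$ within $1/n$, and report
\[
\widehat N=N(\tfrac12)+n\,I\widehat p(R-\tfrac12).
\]
The function $(I\widehat p-Ip)(s)/(1+s)$ is analytic on the right half-plane, where its modulus is at most $2|s|/|1+s|\le2$. On $(0,1/2]$, its modulus is at most $2\delta+1/n$. By \eqref{eq:slit} and Jensen's inequality,
\[
\|(I\widehat p-Ip)(R-\tfrac12)\|_2\le3R\,(3\delta_0)^{1/(\pi R)} .
\]
Together with \eqref{eq:future} and $h\le\log n$, this proves $\Elog\le Ce^{-ch/R}$.

\paragraph{Construct a tree of one-way transfers.}
We turn to the lower bound. Take integers $1\le b\le\kappa$ and $m\ge2$ such that the complete $b$-ary tree of depth $m$ has at most $n$ vertices. Let each vertex be a type of rate one. Set $W(y,x)=1$ if $x$ is a child of $y$, and $W(y,x)=0$ otherwise. This model lies in $\cP(n,\kappa)$, and so does the model with the leaves removed.

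For a random variable $Z$, put $\sigma(Z)=\|Z-\E[Z\mid\cF_1]\|_2$. This seminorm bounds from below the error of every forecast of $Z$, even one that knows the model. Write $N(R)=N^\circ+Z$, where $Z$ counts trainings of leaf types. Then $N^\circ$ is the total count in the model without leaves. Leaf arrivals are independent of that model, so $\sigma(N^\circ)$ is the same in both models. The triangle inequality gives
\[
nR\,\Emat\ge\max\{\sigma(N(R)),\sigma(N^\circ)\}\ge\sigma(Z)/2 .
\]

\paragraph{Move the first arrival of the root.}
Let $\tau_x$ be the first arrival time of type $x$, and let $T_x$ be its first training time, possibly infinite. At the root these coincide, and we call their value $\tau$. If $x$ has parent $y$, then $T_x=\tau_x$ when $\tau_x<T_y$, and $T_x=\infty$ otherwise. Thus $T_x$ is a nonincreasing function of $T_y$. A leaf type is trained at each of its arrivals before its parent is first trained. With all other arrivals fixed, the counts of all leaves are therefore monotone in $\tau$, in the same direction. Write their sum as $Z(\tau)$.

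The event $\tau>1$ has probability $1/e$. Conditioning further on all arrivals of non-root types can only reduce the expected conditional variance, so
\[
\sigma(Z)^2\ge\frac1{2e}\,\E|Z(\tau')-Z(\tau'')|^2,
\]
where $\tau'-1$ and $\tau''-1$ are independent unit exponential variables. With a positive constant probability, $\tau'<5/4$ and $\tau''>3/2$. Assume this event and fix a leaf. Since $e^{-5/4}-e^{-3/2}\ge1/16$, its ancestors at depths $1,\dots,m-1$ first arrive in $(5/4,3/2)$, in order of depth, with probability at least $16^{-(m-1)}/(m-1)!$.

In that case, exactly the ancestors of even depth among these are trained under $\tau'$, and exactly those of odd depth are trained under $\tau''$. The parent of the leaf is therefore trained before time $3/2$ in one run and never in the other. The expected counts of this leaf differ by at least $R-3/2\ge R/4$. Differences at different leaves have the same sign, so they add. Hence
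\begin{equation}\label{eq:tree}
\Emat(n,\kappa,R)\ge\frac{c\,b^m}{n\,16^m\,m!}.
\end{equation}

\paragraph{Choose the tree.}
If $h=\log n$, take $b=1$ and $m=2$. The tree has three vertices, and \eqref{eq:tree} gives $\Emat\ge c/n=ce^{-h}$.

Otherwise $h=d\log d<\log n$. Take $m=\lfloor d\rfloor\ge2$ and $b=\lfloor n^{1/m}/2\rfloor$. Since $m\log2\le d\log d<\log n$, we have $n^{1/m}\ge2$, so $b\ge1$ and $b\ge n^{1/m}/4$. Since $m\ge\log n/\log(2\kappa)$, we have $b\le\kappa$. The tree has at most $(2b)^m\le n$ vertices. Inequality \eqref{eq:tree} now gives
\[
\Emat(n,\kappa,R)\ge\frac{c}{64^m\,m!}\ge c\,e^{-Cd\log d}=c\,e^{-Ch},
\]
which completes the proof of Theorem~\ref{thm:asym}. \qed

\end{document}
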